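\documentclass[12pt]{amsart}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}

\newcommand{\IS}{\mathbb{S}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Crit}{\operatorname{Crit}}

\begin{document}

\title[Observability of Schr\"odinger eigenfunctions on $\IS^d$]{A short proof of the Maci\`a--Rivi\`ere observability theorem for Schr\"odinger eigenfunctions on $\IS^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maci\`a and Rivi\`ere proved that the eigenfunctions of a Schr\"odinger operator with smooth real potential on the round sphere are uniformly observable from an open set, provided that a certain Hamiltonian flow brings every great circle to meet this set. The flow is generated by the Radon transform of the potential or, when that transform is constant, by a second order average. We reprove both cases using principal symbols only, with no quantum averaging, Egorov theorem or normal form. The eigenvalue equation is tested against polynomials in the angular momenta, and the second order information comes from a short bootstrap on observables that are odd under the antipodal map.
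\end{abstract}

\maketitle

\section{Introduction}

Consider the round unit sphere $\IS^d\subset\IR^{d+1}$, $d\geq2$, and a potential $V\in\mathcal{C}^\infty(\IS^d;\IR)$. This note concerns the solutions of
\begin{equation}\label{e:eigen}
\Big(-\frac12\Delta+V\Big)u=\lambda u,\qquad \|u\|_{L^2(\IS^d)}=1,
\end{equation}
and the open sets $\omega$ on which their mass is bounded from below independently of $\lambda$.

\subsection{Observability and quantum limits}
By a theorem of Lebeau~\cite{Le92}, such a bound holds if $\omega$ meets every great circle. For $V=0$ it fails if some great circle avoids $\overline\omega$, since spherical harmonics can concentrate on that circle; see~\cite{JaZe99}. Maci\`a and Rivi\`ere~\cite{MaRi16,MaRi17} discovered that a potential can prevent this concentration. The \emph{quantum limits}, that is, the weak-$\star$ limits of $|u|^2\vol$ as $\lambda\to\infty$, are superpositions of great circles, and the superposition is invariant under a flow determined by $V$. It is then enough that each circle meet $\omega$ at some time along this flow. This is Theorem~2.1 of~\cite{MaRi17}. Our purpose is to give a simpler proof of it, in the same generality.

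\subsection{Earlier proofs and the present one}
The proof in~\cite{MaRi17} rests on Weinstein's averaging method~\cite{We77}. It realizes $(-\Delta+(d-1)^2/4)^{1/2}$ as a pseudodifferential operator, averages observables along its unitary group, and applies Egorov's theorem. The harder case is that of a vanishing Radon transform. There, following Guillemin~\cite{Gu78} and Uribe~\cite{Ur85}, it uses the vanishing of the quantum average of $V$ to construct a conjugating operator, and computes a normal form of the semiclassical Schr\"odinger operator modulo $O(h^5)$. The later exposition~\cite{Ri19} also proceeds by quantum averaging, and the analogues for harmonic oscillators in~\cite{ArMa22} use a quantum Birkhoff normal form. We are not aware of an earlier proof of the harder case without a normal form.

Two observations replace these constructions. First, polynomials in the angular momenta are differential operators which already commute with $\Delta$, and there are enough of them to detect invariance (Lemma~\ref{l:criterion}). Second, the expectation of an observable that is odd under the antipodal map is $O(\lambda^{-1})$, with a leading coefficient determined by its \emph{principal} symbol (Lemma~\ref{l:odd}). The reason is that the remainders of the symbolic calculus are again odd, so the estimate can be applied to its own error term. No lower order symbol has to be computed.

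The external inputs are the basic semiclassical calculus, the existence of semiclassical measures, Funk's injectivity theorem and unique continuation. The original argument needs these as well. Since our proof uses the symmetries of the sphere, it does not cover the general Zoll manifolds of~\cite{MaRi16}.

Several ingredients are borrowed. From~\cite{MaRi16,MaRi17} we keep the idea of testing against operators that commute with $\Delta$, and the passage from invariance to observability. The operator $T$ below, and its relation to the second order average, belong to classical averaging theory and underlie~\cite{Gu78,Ur85}. Correcting the observable instead of conjugating the Hamiltonian is in the spirit of the hypervirial identities~\cite{Hi60}, and was done for sub-Riemannian quantum limits by Arnaiz and Rivi\`ere~\cite{ArRi23}. Enveloping algebras take the place of Egorov's theorem on locally symmetric spaces in~\cite{SiVe07}, and Killing fields are used to find the semiclassical measure of zonal harmonics in~\cite[Sect.~3]{Ve26}.

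\section{Statement of the main results}

Write $T^*\IS^d=\{(x,\xi)\in\IR^{d+1}\times\IR^{d+1}:|x|=1,\ x\cdot\xi=0\}$ and $p=|\xi|$, so that $S^*\IS^d=\{p=1\}$. In canonical coordinates the Poisson bracket is $\{a,b\}=\partial_\xi a\cdot\partial_xb-\partial_xa\cdot\partial_\xi b$. Away from the zero section, $p$ generates the homogeneous geodesic flow
$$\varphi^t(x,\xi)=\big(x\cos t+p^{-1}\xi\sin t,\ \xi\cos t-p\,x\sin t\big).$$
For a smooth function $a$ on $T^*\IS^d\setminus0$, put
$$a_t:=a\circ\varphi^t,\qquad \cI(a):=\frac1{2\pi}\int_0^{2\pi}a_t\,dt.$$
The Radon transform of $V$ is $\cI(V)$, and its second order average is the function
$$\cI^{(2)}(V):=\cI(V^2)-\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^t\{V_t,V_s\}\,ds\,dt\qquad\text{on }S^*\IS^d.$$

The orbits of $\varphi^t$ in $S^*\IS^d$ form the compact symplectic manifold $G$ of oriented great circles. We identify $F\in\mathcal{C}^\infty(G;\IR)$ with a $\varphi^t$-invariant, $0$-homogeneous function on $T^*\IS^d\setminus0$. Its Hamiltonian vector field $\{F,\cdot\}$ is tangent to $S^*\IS^d$ and descends to a vector field $X_F$ on $G$, whose flow we denote by $\Phi_F^t$. The relevant Hamiltonian is
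$$F_V:=\begin{cases}\cI(V)&\text{if $\cI(V)$ is not constant,}\\ \cI^{(2)}(V)&\text{if $\cI(V)$ is constant.}\end{cases}$$
In the second case, the $\varphi^t$-invariance of $F_V$ will be apparent from~\eqref{e:I2}.

\subsection{Observability of eigenfunctions}
The following statement contains both cases of~\cite[Th.~2.1]{MaRi17}.

\begin{theo}[Maci\`a--Rivi\`ere]\label{t:obs}
Let $\omega\subset\IS^d$ be open. Assume that for every $\gamma\in G$ there is $t\in\IR$ such that $\Phi^t_{F_V}(\gamma)\cap\omega\neq\emptyset$. Then there is $C_{\omega,V}>0$ such that all solutions of~\eqref{e:eigen} satisfy
$$\int_\omega|u|^2\,d\vol\geq C_{\omega,V}.$$
\end{theo}

\subsection{Structure of quantum limits}
Let $\delta_\gamma$ be the normalized arc length measure on $\gamma\in G$. The substance of Theorem~\ref{t:obs} lies in the following invariance property, also due to Maci\`a and Rivi\`ere.

\begin{theo}\label{t:inv}
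Let $(u_n)$ be solutions of~\eqref{e:eigen} with $\lambda_n\to\infty$. There is a probability measure $m$ on $G$, invariant under $\Phi^t_{F_V}$, such that a subsequence of $|u_n|^2\vol$ converges weakly-$\star$ to $\nu=\int_G\delta_\gamma\,m(d\gamma)$.
\end{theo}

For completeness we also deduce Theorems~2.2 and~2.3 of~\cite{MaRi17}; the result on level spacings in that paper is not discussed here. Let $\Crit\subset G$ be the critical set of $F_V$.

\begin{coro}\label{c:limits}
With $\nu$ and $m$ as in Theorem~\ref{t:inv}, one has $\nu(\gamma)=0$ for every $\gamma\notin\Crit$. If $d=2$, then $\nu-\int_{\Crit}\delta_\gamma\,m(d\gamma)$ is absolutely continuous with respect to $\vol$.
\end{coro}

\section{Semiclassical measures and the symmetries of the sphere}

Paragraphs~\ref{ss:measures} to~\ref{ss:vanishing} prove Theorem~\ref{t:inv}. We begin with a reduction. Funk's theorem~\cite{Fu13} states that a smooth even function on $\IS^2$ with zero integral over every great circle is zero. By restriction to great $2$-spheres, the same holds on $\IS^d$. So if $\cI(V)$ is constant, the even part of $V$ is constant. Subtracting this constant from $V$ preserves the eigenfunctions and changes $\cI^{(2)}(V)$ only by a constant. \emph{We may therefore assume that $V$ is odd whenever $\cI(V)$ is constant.}

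\subsection{Semiclassical measures}\label{ss:measures}
Let $\Psi$ be the algebra of semiclassical pseudodifferential operators of all orders on $\IS^d$ whose symbols have classical expansions, as in~\cite[App.~E.1]{DyZw19}; see also~\cite[Ch.~14]{Zw12}. It contains the semiclassical differential operators. By the \emph{symbol} of $A\in\Psi$ we always mean its principal symbol, which is a function on $T^*\IS^d$ independent of $h$. We use the following standard rules.
\begin{itemize}
\item Every classical symbol is the symbol of some $A\in\Psi$. If the symbol of $A$ is zero, then $h^{-1}A\in\Psi$.
\item If $A,B$ have symbols $a,b$, then $AB$ and $\frac ih[A,B]$ belong to $\Psi$ and have symbols $ab$ and $\{a,b\}$.
\item Conjugation by a diffeomorphism preserves $\Psi$, and acts on symbols through the cotangent lift.
\end{itemize}

Given the sequence $(u_n)$, set $h_n=(2\lambda_n)^{-1/2}$, drop the index $n$, and write $\la A\ra=\int\overline u\,Au\,d\vol$. Equation~\eqref{e:eigen} becomes
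$$Qu=-h^2Vu,\qquad\text{where } Q:=\tfrac12(-h^2\Delta-1)\text{ has symbol }q:=\tfrac12(p^2-1).$$
It bounds $u$ in every semiclassical Sobolev space, so $\la A\ra=O(1)$ for each $A\in\Psi$. Since $Q$ and $V$ are symmetric, it also gives the exact identities
\begin{equation}\label{e:exact}
\big\la\tfrac ih[Q,A]\big\ra=h^2\big\la\tfrac ih[A,V]\big\ra,\qquad \la AQ\ra=-h^2\la AV\ra.
\end{equation}
After extraction of a subsequence, there is a $\varphi^t$-invariant probability measure $\mu$ on $S^*\IS^d$, the semiclassical measure, such that
\begin{equation}\label{e:mu}
\la A\ra\longrightarrow\mu(a):=\int a\,d\mu\qquad\text{for every $A\in\Psi$ with symbol $a$.}
\end{equation}
See~\cite[Ch.~5]{Zw12} or~\cite[App.~E.3]{DyZw19} for compactly supported $a$. The general case follows because a symbol vanishing near $S^*\IS^d$ is a multiple of $q$, and so contributes $O(h)$ by~\eqref{e:exact}.

Let $m$ be the image of $\mu$ in $G$. For $a\in\mathcal{C}^\infty(\IS^d)$ we have
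$$\int a|u|^2\,d\vol\longrightarrow\mu(a)=\mu(\cI(a))=\int_G\delta_\gamma(a)\,m(d\gamma).$$
It remains to prove that $m$ is invariant under $\Phi^t_{F_V}$.

\subsection{Angular momenta}\label{ss:momenta}
The operators $\frac hi(x_j\partial_k-x_k\partial_j)$ generate rotations. They commute with $\Delta$ and with the antipodal map $Jv(x)=v(-x)$. Their symbols are the components of $x\wedge\xi$, which are invariant under $\varphi^t$.

From now on, $b$ denotes a polynomial in these components, and $B\in\Psi$ is the same polynomial in the operators, with the factors taken in any order. Then $B$ has symbol $b$ and commutes with $Q$ and $J$. By~\eqref{e:exact},
\begin{equation}\label{e:zero}
\big\la\tfrac ih[V,B]\big\ra=0.
\end{equation}

\begin{lemm}\label{l:criterion}
Let $a$ be a smooth real function on $T^*\IS^d\setminus0$, and let $F\in\mathcal{C}^\infty(G)$ agree with $\cI(a)$ on $S^*\IS^d$. If $\mu(\{a,b\})=0$ for every polynomial $b$ in $x\wedge\xi$, then $m$ is invariant under $\Phi_F^t$.
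\end{lemm}

\begin{proof}
The flow $\varphi^t$ preserves $\mu$, $b$ and the bracket, and the Hamiltonian vector field of $b$ is tangent to $S^*\IS^d$. Hence
$$0=\mu(\{a,b\})=\mu(\{\cI(a),b\})=\mu(\{F,b\})=\int_GX_Fb\,dm.$$
The map $x\wedge\xi$ embeds $G$ in $\Lambda^2\IR^{d+1}$ (the Pl\"ucker embedding), so polynomials are dense in $\mathcal{C}^1(G)$ by Weierstrass approximation. Thus $\int X_F\psi\,dm=0$ for all $\psi\in\mathcal{C}^1(G)$. Applied to $\psi\circ\Phi_F^t$, this gives $\frac d{dt}\int\psi\circ\Phi_F^t\,dm=0$.
\end{proof}

Letting $h\to0$ in~\eqref{e:zero} gives $\mu(\{V,b\})=0$. By the lemma, $m$ is invariant under $\Phi^t_{\cI(V)}$. This proves Theorem~\ref{t:inv} when $\cI(V)$ is not constant.

\subsection{Odd observables}\label{ss:odd}
Call $C\in\Psi$ \emph{odd} if $JCJ=-C$. Its symbol $c$ is then odd, in the sense that $c(-x,-\xi)=-c(x,\xi)$. Conversely, if $A$ has an odd symbol, then $\frac12(A-JAJ)$ is an odd operator with the same symbol. For an odd function $c$, define another odd function on $T^*\IS^d\setminus0$ by
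$$Tc:=-\frac1{2p}\int_0^\pi c_t\,dt.$$
Since $\{q,\cdot\}=p\{p,\cdot\}$ and $\varphi^\pi(x,\xi)=(-x,-\xi)$, we have
\begin{equation}\label{e:homological}
\{q,Tc\}=-\tfrac12(c_\pi-c)=c.
\end{equation}

\begin{lemm}\label{l:odd}
If $C\in\Psi$ is odd and has symbol $c$, then $h^{-2}\la C\ra\to\mu(\{Tc,V\})$.
\end{lemm}

\begin{proof}
Take $\chi\in\mathcal{C}_c^\infty((0,\infty))$ equal to $1$ near $1$, and odd operators $S,R\in\Psi$ with symbols
$$s=\chi(p)\,Tc,\qquad r=(1-\chi(p))\,c/q.$$
By~\eqref{e:homological}, $c=\{q,s\}+rq$. Therefore
$$C=\tfrac ih[Q,S]+RQ+hC'$$
with $C'\in\Psi$, and $C'$ is again odd because $Q$ commutes with $J$. Near $S^*\IS^d$ we have $s=Tc$ and $r=0$. So~\eqref{e:exact} and~\eqref{e:mu} give
\begin{equation}\label{e:bootstrap}
\la C\ra=h^2\big\la\tfrac ih[S,V]-RV\big\ra+h\la C'\ra=h^2\mu(\{Tc,V\})+o(h^2)+h\la C'\ra.
\end{equation}
We use this identity three times. As $\la C'\ra=O(1)$, it shows that every odd operator has expectation $O(h)$. This applies to $C'$, so every odd operator has expectation $O(h^2)$. This too applies to $C'$, so the last term of~\eqref{e:bootstrap} is $O(h^3)$.
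\end{proof}

\subsection{The case of an odd potential}\label{ss:vanishing}
Suppose that $V$ is odd, and set
$$f:=TV,\qquad g:=T\{V,b\}=\{f,b\}.$$
The last equality holds because $b_t=b$ and $\{p,b\}=0$. The operator $\frac ih[V,B]$ is odd, and its expectation is exactly zero by~\eqref{e:zero}. Lemma~\ref{l:odd} thus gives $\mu(\{g,V\})=0$. Since $\{q,f\}=V$ and $\{q,g\}=\{V,b\}$, the Jacobi identity yields
\begin{align*}
\{\{f,V\},b\}&=\{f,\{V,b\}\}+\{g,V\},\\
\{q,\{f,g\}\}&=\{f,\{V,b\}\}-\{g,V\}.
\end{align*}
The two left-hand sides therefore have the same integral against $\mu$. The second integral is zero, because $\mu$ is $\varphi^t$-invariant. Hence $\mu(\{\{f,V\},b\})=0$ for every $b$, and Lemma~\ref{l:criterion} applies to $a=\{f,V\}$. We only have to check that
\begin{equation}\label{e:I2}
\cI(\{f,V\})=\cI^{(2)}(V)\qquad\text{on }S^*\IS^d.
\end{equation}

Put $w=pf$, so that $\{p,w\}=V$ and $w_t=w+\int_0^tV_s\,ds$. On $S^*\IS^d$, the Leibniz rule gives
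$$\{f,V\}=\{w,V\}-w\{p,V\}=\{w,V\}+V^2-\{p,wV\}.$$
The last term is a derivative along $\varphi^t$ and has zero average. For the first one,
$$\cI(\{w,V\})=\frac1{2\pi}\int_0^{2\pi}\{w_t,V_t\}\,dt=\{w,\cI(V)\}-\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^t\{V_t,V_s\}\,ds\,dt.$$
As $\cI(V)$ vanishes identically, \eqref{e:I2} follows. This completes the proof of Theorem~\ref{t:inv}.\qed

\subsection{Observability estimates}
We now prove Theorem~\ref{t:obs}. Its hypothesis implies $\omega\neq\emptyset$. If the conclusion fails, there are solutions $u_n$ of~\eqref{e:eigen} with $\|u_n\|_{L^2(\omega)}\to0$.

Suppose that $(\lambda_n)$ has a bounded subsequence. Then infinitely many $u_n$ lie in one finite dimensional eigenspace, and they accumulate at a normalized eigenfunction vanishing on $\omega$. This contradicts unique continuation~\cite{Ar57}: on a connected Riemannian manifold, a solution of $\Delta u=Wu$ with $W$ smooth is zero if it vanishes on a nonempty open set.

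So $\lambda_n\to\infty$, and Theorem~\ref{t:inv} provides $m$ and $\nu$. Since $\omega$ is open, $\nu(\omega)=0$. On the open set $U=\{\gamma\in G:\gamma\cap\omega\neq\emptyset\}$ we have $\delta_\gamma(\omega)>0$, so $m(U)=0$. By invariance, all the open sets $\Phi_{F_V}^{-t}(U)$ are $m$-null. By hypothesis they cover $G$, and by compactness finitely many of them do. This contradicts $m(G)=1$.\qed

\subsection{Consequences for quantum limits}
It remains to prove Corollary~\ref{c:limits}, which was not used above. Let $\gamma\notin\Crit$, lift $t\mapsto\Phi^t_{F_V}(\gamma)$ to a smooth curve $(x(t),\xi(t))$ in $S^*\IS^d$, and set
$$\kappa(t,s)=x(t)\cos s+\xi(t)\sin s.$$
The unit bivector $x\wedge\xi$ has nonzero derivative, so $x'$ and $\xi'$ do not both lie in the plane spanned by $x$ and $\xi$. For each $t$, the vector $\partial_t\kappa$ thus lies in this plane for at most two values of $s$ modulo $2\pi$, whereas $\partial_s\kappa$ is always a unit vector of this plane. Hence $\kappa$ is an immersion on an open set of full measure.

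If $N\subset\IS^d$ is a Borel set of zero two-dimensional Hausdorff measure, then $\kappa^{-1}(N)$ is therefore Lebesgue null, and $\int_0^1\delta_{\Phi^t_{F_V}(\gamma)}(N)\,dt=0$. Integrating over the invariant set $G\setminus\Crit$ against the invariant measure $m$, we obtain
$$\int_{G\setminus\Crit}\delta_\gamma(N)\,m(d\gamma)=0.$$
For $d=2$ this is the stated absolute continuity.

In any dimension we may take for $N$ a great circle $\gamma_0$. This gives $\nu(\gamma_0)=m(\Crit\cap\{\gamma_0,\overline{\gamma_0}\})$, where the bar reverses the orientation. To conclude, it suffices to see that $F_V$, and hence $\Crit$, is invariant under this reversal. This is clear for $\cI(V)$. For odd $V$, the map $(x,\xi)\mapsto(x,-\xi)$ changes the sign of both $TV$ and the Poisson bracket. It therefore preserves $\{TV,V\}$, and also $\cI^{(2)}(V)$ by~\eqref{e:I2}.\qed

\begin{thebibliography}{99}

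\bibitem{ArMa22} V.~Arnaiz and F.~Maci\`a, \emph{Concentration of quasimodes for perturbed harmonic oscillators}, arXiv:2206.10307.

\bibitem{ArRi23} V.~Arnaiz and G.~Rivi\`ere, \emph{Quantum limits of perturbed sub-Riemannian contact Laplacians in dimension 3}, arXiv:2306.10757.

\bibitem{Ar57} N.~Aronszajn, \emph{A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order}, J. Math. Pures Appl. \textbf{36} (1957), 235--249.

\bibitem{DyZw19} S.~Dyatlov and M.~Zworski, \emph{Mathematical theory of scattering resonances}, Grad. Stud. Math. 200, Amer. Math. Soc., 2019.

\bibitem{Fu13} P.~Funk, \emph{\"Uber Fl\"achen mit lauter geschlossenen geod\"atischen Linien}, Math. Ann. \textbf{74} (1913), 278--300.

\bibitem{Gu78} V.~Guillemin, \emph{Some spectral results for the Laplace operator with potential on the $n$-sphere}, Adv. Math. \textbf{27} (1978), 273--286.

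\bibitem{Hi60} J.~O.~Hirschfelder, \emph{Classical and quantum mechanical hypervirial theorems}, J. Chem. Phys. \textbf{33} (1960), 1462--1466.

\bibitem{JaZe99} D.~Jakobson and S.~Zelditch, \emph{Classical limits of eigenfunctions for some completely integrable systems}, in: Emerging applications of number theory, IMA Vol. Math. Appl. 109, Springer, 1999, 329--354.

\bibitem{Le92} G.~Lebeau, \emph{Contr\^ole de l'\'equation de Schr\"odinger}, J. Math. Pures Appl. \textbf{71} (1992), 267--291.

\bibitem{MaRi16} F.~Maci\`a and G.~Rivi\`ere, \emph{Concentration and non-concentration for the Schr\"odinger evolution on Zoll manifolds}, Comm. Math. Phys. \textbf{345} (2016), 1019--1054.

\bibitem{MaRi17} F.~Maci\`a and G.~Rivi\`ere, \emph{Observability and quantum limits for the Schr\"odinger equation on $\IS^d$}, arXiv:1702.02066.

\bibitem{Ri19} G.~Rivi\`ere, \emph{Semiclassical behaviour of quantum eigenstates}, arXiv:1905.12303.

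\bibitem{SiVe07} L.~Silberman and A.~Venkatesh, \emph{On quantum unique ergodicity for locally symmetric spaces I}, arXiv:math/0407413.

\bibitem{Ur85} A.~Uribe, \emph{Band invariants and closed trajectories on $S^n$}, Adv. Math. \textbf{58} (1985), 285--299.

\bibitem{Ve26} S.~Verdasco, \emph{High-energy eigenfunctions of point perturbations of the Laplacian on the spheres $\IS^2$ and $\IS^3$}, arXiv:2601.19701.

\bibitem{We77} A.~Weinstein, \emph{Asymptotics of eigenvalue clusters for the Laplacian plus a potential}, Duke Math. J. \textbf{44} (1977), 883--892.

\bibitem{Zw12} M.~Zworski, \emph{Semiclassical analysis}, Grad. Stud. Math. 138, Amer. Math. Soc., 2012.

\end{thebibliography}

\end{document}
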